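\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title[Almost-Sure Finite Abstractions without Stabilizability]{Almost-Sure Finite Abstractions of Saturated Analytic Gaussian Networks without Stabilizability: A Belief-Based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we show that a finite Markov decision process (MDP) can track a network of discrete-time stochastic control subsystems \emph{forever and with probability one}, even if neither the subsystems nor their interconnection is stabilizable. The networks have analytic drift, independent Gaussian noise on every coordinate, states saturated to a box, finite input sets, and a known initial state. We construct an interconnection of finite-state subsystems and a causal interface such that, under every abstract policy, the concrete and abstract trajectories stay within a prescribed distance $\varepsilon$ at all times. In total dimension $n$, it suffices to use $Cn\varepsilon^{-1}\log^2(1/\varepsilon)$ abstract states per coordinate, where $C$ depends only on the noise level and the analyticity bounds. A non-compositional variant has at most $(C\varepsilon^{-1}\log^2(1/\varepsilon))^n$ states in total, and $(2\varepsilon)^{-n}$ are necessary. The interface is centralized and has memory. It uses analytic continuation to prevent errors in a belief from being amplified. We also treat linear networks that are controllable from their Gaussian noise, where tracking holds until the state leaves a given compact set. Finally, we prove that the main result becomes false if ``analytic'' is replaced by ``infinitely differentiable''.
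\end{abstract}

\maketitle

\section{Introduction}

{\bf Motivations.} A finite abstraction is useful for synthesis when its trajectories can be kept close to those of the concrete system. The usual way to achieve this is to drive both systems by the same noise and to make their difference contract by feedback. This requires stabilizability. Lavaei, Soudjani and Zamani \cite{LSZ20} asked how to abstract a network whose subsystems lack that property. Their method looks $M$ steps ahead, so that neighbors have time to stabilize each subsystem. They note that they have no general condition ensuring that such an $M$ exists. Indeed, for many networks there is none, because the interconnection is itself expanding.

This leaves a basic question. Is any stabilizability needed in order for a finite MDP to track a noisy network, and if not, for how long can the tracking last? We show that analytic networks with sufficiently rich noise on a bounded state space need none, and can be tracked forever.

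{\bf Related Literature.} Abstractions based on incremental stability or dissipativity are developed in \cite{ZMM14,LSZ18,LSZ20}, and compositional bisimulation under incremental input-to-state stability in \cite{SBS26}. The grid methods of \cite{AKLP10,SAM17} need no stability, but their error bounds grow linearly with the horizon. The approximate probabilistic relations of \cite{HSA17} permit a probability $\delta$ of leaving the relation at each step. The coupling compensators of \cite{vHH22} trade this probability against precision. Proposition~\ref{prop:rel} below shows that $\delta=0$ is unattainable for a scalar system covered by our results. Interval abstractions, such as those of \cite{ML23,NMSA26}, give sound infinite-horizon bounds without stability. They enclose the system in a set of models, whereas we seek a single MDP with exact transition probabilities.

Several of our tools are classical. Attaching a probability measure to each abstract state is the intertwining of Rogers and Pitman \cite{RP81}, which is also close to Segala's forward simulations \cite{Seg95}. Sampling the abstract state by Bayes' rule follows Diaconis and Fill \cite{DF90}. Exact couplings of diffusions with finite chains are built from eigenfunctions in \cite{KS19}, and approximate intertwinings with localized measures are studied in \cite{ACGM17}. Polynomial extrapolation of analytic functions is standard; see, e.g., \cite{DT19}. To our knowledge, the new step is to use such extrapolation to turn an approximate intertwining into an exact causal coupling while keeping all supports small.

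{\bf Contributions.} Throughout, input sets are finite and the initial state is known. Our main result, Theorem~\ref{thm:main}, concerns saturated networks with analytic drift and Gaussian noise on every coordinate. It gives a compositional finite MDP and an interface for which
\[
\PP\Big\{\sup_{k\ge0}\|x(k)-\hat x(k)\|\le\varepsilon\Big\}=1
\]
under every abstract policy, with explicit bounds on the number of states. It follows from Theorem~\ref{thm:repair}, which covers systems with a positive analytic transition density and $M$ steps of memory. The latter also allows the noise to reach most subsystems only through their neighbors. For linear networks, controllability from the noise then suffices for tracking up to the exit from a compact set (Corollary~\ref{cor:lin}). Theorem~\ref{thm:smooth} exhibits a scalar system with $C^\infty$ drift and the same Gaussian noise that has no such abstraction. Thus the main result cannot be deduced from mixing and smoothness alone.

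{\bf Recent Works.} Our starting point is \cite{LSZ20}. We borrow from it the idea of a storage function that decays only after finitely many steps, and that of abstract subsystems driven partly by the noise of their neighbors. The guarantee there requires stabilizable $M$-sampled subsystems and inputs that vanish except at every $M$-th step. It covers only the sampling instants, and it becomes vacuous as the horizon grows. None of these restrictions appears here. In exchange, we need analyticity and rich noise, our constants deteriorate as the noise vanishes, and our infinite-horizon interface is centralized. A decentralized interface with a finite-horizon guarantee is given in Proposition~\ref{prop:local}. All proofs are in the Appendix.

\section{Stochastic Control Systems and Their Abstractions}

\subsection{Notation}
We write $\|\cdot\|$ for the maximum norm, $\Leb$ for Lebesgue measure, and $\delta_y$ for the unit mass at $y$. The map $\sat$ is the coordinatewise projection onto the box under consideration. All functions and sets are Borel measurable. For $r>0$ let
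\[
\Omega_r:=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<r\}.
\]
For a finite signed measure $e$ on $[0,1]^m$, we write $\langle e,g\rangle$ for the integral of $g$ and put
\[
\|e\|_H:=\sup\{|\langle e,g\rangle| : g\text{ is holomorphic on }\Omega_r^m,\ |g|\le1\}.
\]
This is at most the total variation norm of $e$.

For an integer $q\ge2$, split $[0,1]$ into the intervals $[i/q,(i+1)/q)$, closing the last one. Products of these intervals are the \emph{cells} of $[0,1]^p$. Their vertices form the grid $\mathcal C:=\{0,1/q,\dots,1\}^p$. For $c\in\mathcal C$, let $S_c$ be the union of the cells with vertex $c$, and let $\chi_c:=2^{-p}\mathbf 1_{S_c}$. Then $\sum_c\chi_c=1$, and $\|y-c\|\le1/q$ on $S_c$.

\subsection{Networks of Stochastic Control Subsystems}
We consider $N$ subsystems
\begin{equation}\label{eq:net}
\Sigma_i:\quad x_i(k+1)=\sat\big(f_i(x_i(k),\nu_i(k),w_i(k))+\sigma\varsigma_i(k)\big),
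\end{equation}
where $x_i\in[0,1]^{n_i}$, $\sigma>0$, and the $\varsigma_i(k)$ are independent standard Gaussian vectors. The external input $\nu_i$ lies in a finite set $U_i$. The internal inputs satisfy $[w_1;\dots;w_N]=Gx$ for a matrix $G$. Put $n:=\sum_in_i$ and $U:=\prod_iU_i$. The interconnection $\Sigma$ then has the form
\[
x(k+1)=\sat\big(F(x(k),\nu(k))+\sigma\varsigma(k)\big).
\]
Any other cube can be rescaled to the unit cube. The saturated network agrees with the unsaturated one until the latter leaves the cube.

\begin{assumption}\label{as:an}
There are $r,L>0$ such that, for every $\nu\in U$, each coordinate $F_l(\cdot,\nu)$ extends holomorphically to $\Omega_r^n$ with modulus at most $L$.
\end{assumption}

For example, suppose the $f_i$ come from a fixed finite family of maps that are real analytic in $(x_i,w_i)$, and the absolute row sums of $G$ are bounded. Then $r$ and $L$ can be chosen independently of $N$.

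\subsection{$M$-Step Systems}
The following class contains \eqref{eq:net}. It also accommodates networks in which the noise needs several steps to reach every subsystem.

\begin{definition}\label{def:Mstep}
Let $Y=[0,1]^p$ and $X=Y^M$, and let $\lambda$ be a probability measure on $Y$. An \emph{$M$-step system} has state $x(k)=(v(k),\dots,v(k-M+1))\in X$. Given the past, $v(k+1)$ has density $t(\cdot\,|\,x(k),\nu(k))$ with respect to $\lambda$, where $\nu(k)$ lies in a finite set $U$. The system is \emph{$(r,b)$-analytic}, with $b\ge2$, if $\Leb\le b\lambda$ on $Y$, $t\ge1/b$, and every function $x\mapsto t(y|x,\nu)$ extends holomorphically to $\Omega_r^{pM}$ with modulus at most $b$.
\end{definition}

We write points of $X$ as $x=(v_1,\dots,v_M)$. The transition operator $T_\nu$ acts on signed measures by
\begin{equation}\label{eq:T}
\langle T_\nu e,g\rangle=\int_X\int_Y g(y,v_1,\dots,v_{M-1})\,t(y|x,\nu)\,\lambda(dy)\,e(dx).
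\end{equation}

\subsection{Markov Decision Processes and Interfaces}
A finite MDP is a tuple $\widehat\Sigma=(Z,z_0,U,\hat T,h)$. It has a finite state set $Z$, a start state $z_0$, transition probabilities $\hat T(z'|z,\nu)$, and an output map $h$ into the Euclidean space of the concrete state. We put $\hat x(k):=h(z(k))$.

The closed loop runs as follows. A \emph{policy} chooses $\nu(k)$, possibly at random, from the past inputs and $z(0),\dots,z(k)$. The concrete system moves under this input with fresh noise. An \emph{interface} then chooses $z(k+1)$, possibly at random, from $x(0),\dots,x(k+1)$ and the abstract history
\[
\mathcal H_k:=(z(0),\nu(0),\dots,z(k),\nu(k)).
\]

\begin{definition}\label{def:abs}
The MDP $\widehat\Sigma$ is an \emph{almost-sure $\varepsilon$-abstraction} of $\Sigma$ from $x^0$ if there is an interface such that, with $x(0)=x^0$ and $z(0)=z_0$, every policy satisfies
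\begin{align}
&\PP\{z(k+1)=z'\,|\,\mathcal H_k\}=\hat T(z'|z(k),\nu(k))\quad\text{for all }k,z',\label{eq:law}\\
&\PP\Big\{\sup_{k\ge0}\|x(k)-\hat x(k)\|\le\varepsilon\Big\}=1.\label{eq:close}
\end{align}
\end{definition}

\begin{remark}
By \eqref{eq:law}, the abstract trajectory has exactly the law computed in the finite MDP. Let $\Phi$ and $\hat\Phi$ be measurable sets of infinite trajectories, for instance $\omega$-regular specifications. If every trajectory within $\varepsilon$ of a member of $\hat\Phi$ belongs to $\Phi$, then $\PP\{x\in\Phi\}\ge\PP\{\hat x\in\hat\Phi\}$. There is no additive loss, so almost-sure properties and rare-event bounds both transfer. One MDP and one interface serve all specifications.
\end{remark}

In \eqref{eq:law} we condition only on what the abstract policy sees. Relations between states, as in \cite{HSA17}, impose the same identity after also conditioning on $x(k)$. The next example shows that this is too demanding.

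\begin{proposition}\label{prop:rel}
Consider $x(k+1)=\sat(2x(k)+\sigma\varsigma(k))$ on $[-1,1]$, any finite Markov chain $\widehat\Sigma$, and $\varepsilon<1$. There is no nonempty relation $\mathcal R\subseteq\{(x,z):|x-h(z)|\le\varepsilon\}$ such that the transitions from each $(x,z)\in\mathcal R$ can be coupled to land in $\mathcal R$ almost surely.
\end{proposition}

\section{Finite-Step Storage Functions on Beliefs}\label{sec:storage}

In this section, we fix an $(r,b)$-analytic $M$-step system, an initial state $x^0=(x^0_1,\dots,x^0_M)$, and an integer $q\ge2$. We first build an MDP that describes a nearby system exactly. We then show that an interface can absorb the difference between the two systems.

\begin{definition}\label{def:sep}
A \emph{separable approximation} with constant $b$ and accuracy $\gamma$ is a transition density $\tilde t=\sum_{j\in\mathcal J}t_j$ such that $\mathcal J$ is finite, $|t-\tilde t|\le\gamma$, and
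\[
t_j(y|x,\nu)=\theta_j(v_M,\nu)\,g_{j,0}(y)\prod_{s=1}^{M-1}g_{j,s}(v_s),
\qquad \theta_j\ge0,\quad \tfrac1b\le g_{j,s}\le b.
\]
\end{definition}

Let $\tilde T_\nu$ be the operator \eqref{eq:T} for $\tilde t$. The \emph{MDP associated with $\tilde t$} is defined as follows. Its states are the words $z=((j_1,c_1),\dots,(j_m,c_m))$ over $\mathcal J\times\mathcal C$ with $0\le m\le M$, and $z_0$ is the empty word. Its output is
\[
h(z):=(c_1,\dots,c_m,x^0_1,\dots,x^0_{M-m}).
\]
The \emph{nominal belief} of $z$ is the product probability measure $\mu_z=\mu_z^1\otimes\dots\otimes\mu_z^M$, where
\begin{equation}\label{eq:mu}
\mu_z^i\propto\Big(\chi_{c_i}\prod_{s=0}^{i-1}g_{j_{i-s},s}\Big)\lambda\quad(i\le m),
\qquad \mu_z^i=\delta_{x^0_{i-m}}\quad(i>m).
\end{equation}
A successor $z'$ of $z$ is obtained by prepending a letter $(j,c)$ and keeping at most the first $M$ letters. Its probability $\hat T(z'|z,\nu)$ is the total mass of
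\begin{equation}\label{eq:joint}
\chi_c(y)\,t_j(y|x,\nu)\,\lambda(dy)\,\mu_z(dx).
\end{equation}
The measure \eqref{eq:joint} is a product over the blocks $y,v_1,\dots,v_M$. Comparison with \eqref{eq:mu} shows that its marginal on $(y,v_1,\dots,v_{M-1})$ is $\hat T(z'|z,\nu)\mu_{z'}$. Summing over $(j,c)$ gives the intertwining
\begin{equation}\label{eq:inter}
\tilde T_\nu\mu_z=\sum_{z'}\hat T(z'|z,\nu)\,\mu_{z'} .
\end{equation}

For the true system, the conditional law $\beta$ of the state given the abstract history will differ from $\mu_z$. We measure the difference by the storage function
\[
V(\beta,z):=\|\beta-\mu_z\|_H .
\]
This norm may increase in one transition. It decays after finitely many transitions, however unstable the drift is.

\begin{lemma}\label{lem:decay}
If $e(X)=0$, then for all $i\ge0$ and all inputs,
\[
\|T_{\nu_i}\cdots T_{\nu_1}e\|_H\le\rho_i\|e\|_H,
\qquad \rho_i:=b^M(1-b^{-M})^{\max\{\lfloor i/M\rfloor-1,\,0\}}.
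\]
Moreover, $\sum_{i\ge0}\rho_i\le\Gamma:=2Mb^{2M}$.
\end{lemma}

Lemma~\ref{lem:decay} concerns unconditioned evolution. The difficulty is that each new abstract state must localize the concrete state to some set $S_c$, and this conditioning can amplify the error. The next lemma removes the difficulty. It splits a point mass into localized signed pieces, each of which is almost indistinguishable from the whole by analytic test functions.

\begin{lemma}\label{lem:split}
Let $0<\eta\le1$, and let $(\pi_c)_{c\in\mathcal C}$ be a probability vector with all $\pi_c\ge\pi_*>0$. There are signed kernels
\[
K_c(y,dv)=\kappa^0_c(y)\,\delta_y(dv)+\kappa^1_c(y,v)\,\lambda(dv)
\]
on $Y$ such that, for every $y\in Y$:
\begin{enumerate}
\item[(a)] $K_c(y,\cdot)$ has total mass one and is concentrated on $S_c$;
\item[(b)] $\sum_c\pi_cK_c(y,\cdot)=\delta_y$;
\item[(c)] $\|K_c(y,\cdot)-\delta_y\|_H\le\eta$;
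\item[(d)] $\sup|\kappa_c^0|+\sup|\kappa_c^1|\le\Lambda:=3\pi_*^{-1}b\,(4q)^p\,q^{C_r\log(2/(\eta\pi_*))}$.
\end{enumerate}
The constant $C_r$ depends only on $r$.
\end{lemma}

The number $\Lambda$ is large, but it does not enter the recursion for $V$. It is needed only to check that the beliefs stay nonnegative. This leads to the following theorem.

\begin{theorem}\label{thm:repair}
For all $M$ and $r$ there is a constant $C_0$ with the following property. Suppose an $(r,b)$-analytic $M$-step system has a separable approximation $\tilde t$ with constant $b$ and accuracy $\gamma$, where
\begin{equation}\label{eq:gamma}
\log(1/\gamma)\ge C_0\,(\log b+p\log q)\log q .
\end{equation}
Then the MDP associated with $\tilde t$ is an almost-sure $(1/q)$-abstraction of the system from $x^0$.
\end{theorem}

\section{Compositional Abstractions of Networks}\label{sec:comp}

In this section, we apply Theorem~\ref{thm:repair} to \eqref{eq:net}, building the MDP one coordinate at a time.

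\subsection{Mixture Representation of the Subsystems}
Let $\lambda_1:=(\delta_0+\Leb+\delta_1)/3$ on $[0,1]$. Let $\tau(\cdot|m)$ be the $\lambda_1$-density of $\sat(m+\sigma\varsigma)$, for a scalar standard Gaussian $\varsigma$. On $(0,1)$ it is three times a Gaussian density. At $0$ and $1$ it is three times a Gaussian tail probability. It is entire in $m$, and there is $b_0=b_0(\sigma,L)\ge2$ such that, for all $y$,
\begin{equation}\label{eq:b0}
\tau(y|m)\ge1/b_0\quad(m\in[-L,L]),\qquad |\tau(y|m)|\le b_0\quad(m\in\mathbb C,\ |m|\le L+1).
\end{equation}

\begin{lemma}\label{lem:mix}
Let $I:=\lceil8Lb_0^2\rceil$. For $m\in[-L,L]$,
\[
\tau(y|m)=\sum_j\theta_j(m)\,g_j(y),\qquad j=(\iota,s)\in\{1,\dots,I\}\times\{0,1,2,\dots\}.
\]
Here each $g_j$ is a probability density with values in $[1/(2b_0),2b_0]$. The weights $\theta_j(m)$ form a probability vector, and $\sum_\iota\theta_{(\iota,s)}(m)\le2\cdot4^{-s}$ for $s\ge1$.
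\end{lemma}

For an integer $J\ge1$, to \emph{truncate} a label $(\iota,s)$ means to replace it by $(\iota,0)$ when $s>J$. This changes the label with probability at most $4^{-J}$. Let $\theta^J(m)$ be the law of the truncated label.

\subsection{Interconnection of the Abstract Subsystems}

\begin{definition}\label{def:absnet}
In the abstract network $\widehat\Sigma_{q,J}$, coordinate $l$ is initially in a start state, with output $x^0_l$ and belief $\delta_{x^0_l}$. Afterwards its state is a pair $(j,c)$ consisting of a truncated label and a point of $\{0,1/q,\dots,1\}$. This state has output $c$ and belief proportional to $\chi_cg_j\lambda_1$. A transition has three stages.
\begin{enumerate}
\item Each subsystem draws an internal output $\xi_i$, with independent coordinates, from its beliefs.
\item The internal inputs are set to $[\hat w_1;\dots;\hat w_N]=G[\xi_1;\dots;\xi_N]$.
\item For each coordinate $m_l$ of $f_i(\xi_i,\nu_i,\hat w_i)$, subsystem $i$ independently draws $j$ from $\theta^J(m_l)$, and then draws $c$ with probability $\int\chi_cg_j\,d\lambda_1$.
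\end{enumerate}
\end{definition}

The output $\xi_i$ is a function of a finite state and a local noise. Each abstract subsystem is therefore driven by its own input and by the finite states and noises of itself and its neighbors. We can now state the main result.

\begin{theorem}\label{thm:main}
Let the network \eqref{eq:net} satisfy Assumption~\ref{as:an}. Fix $x^0\in[0,1]^n$ and $0<\varepsilon\le1/2$, and put $q=\lceil1/\varepsilon\rceil$. There are constants $C_1$ and $C$, depending only on $\sigma$, $r$ and $L$, for which the following hold.
\begin{enumerate}
\item[(a)] For $J=\lceil C_1n\log^2q\rceil$, the network $\widehat\Sigma_{q,J}$ is an almost-sure $\varepsilon$-abstraction of $\Sigma$ from $x^0$. It has at most $Cn\varepsilon^{-1}\log^2(1/\varepsilon)$ states per coordinate.
\item[(b)] There is an almost-sure $\varepsilon$-abstraction from $x^0$, not necessarily compositional, with at most $\big(C\varepsilon^{-1}\log^2(1/\varepsilon)\big)^n$ states.
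\item[(c)] Every almost-sure $\varepsilon$-abstraction from $x^0$ has at least $(2\varepsilon)^{-n}$ states.
\end{enumerate}
\end{theorem}

\begin{remark}
No small-gain or dissipativity condition is imposed on $G$. By (b) and (c), the smallest abstraction uses $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits per coordinate as $\varepsilon\to0$, uniformly in $n$. The leading term is the cost of merely recording the state to precision $\varepsilon$.
\end{remark}

The interface in Theorem~\ref{thm:main} maintains a belief on the whole network. The same abstract network also has a \emph{local interface}, in which subsystem $i$ acts alone. For each coordinate $m_l$ of $f_i(x_i(k),\nu_i(k),w_i(k))$, it observes the new value $y$ of that state coordinate. It draws $j$ with probability $\theta_j(m_l)g_j(y)/\tau(y|m_l)$, truncates $j$, and draws $c$ with probability $\chi_c(y)$.

\begin{proposition}\label{prop:local}
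Consider \eqref{eq:net} with $F$ merely measurable and $\|F\|\le L$. Under the local interface and any policy, $\|x(k)-\hat x(k)\|\le1/q$ for all $k$. The probability of any event determined by $\mathcal H_{T_d}$ differs by at most $nT_d4^{-J}$ from its probability in $\widehat\Sigma_{q,J}$.
\end{proposition}

\section{Construction of Finite MDPs for Other Classes of Systems}

In this section, we examine which hypotheses of Theorem~\ref{thm:main} can be weakened. The noise need not be Gaussian or act directly on every subsystem. Analyticity, however, cannot be weakened to smoothness.

\subsection{General Analytic Densities}

\begin{theorem}\label{thm:general}
Every $(r,b)$-analytic $M$-step system has an almost-sure $\varepsilon$-abstraction from $x^0$, for every $x^0\in X$ and $\varepsilon>0$.
\end{theorem}

\subsection{Noise Transmitted through the Interconnection}
Consider an unsaturated network on $\R^n$ whose interconnected dynamics are
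\begin{equation}\label{eq:lin}
x(k+1)=Ax(k)+B\nu(k)+R\big(\varphi(x(k),\nu(k))+\varsigma(k)\big).
\end{equation}
Here $R\in\R^{n\times p}$ has full column rank, the $\varsigma(k)$ are independent standard Gaussian vectors, and $\nu(k)$ lies in a finite set. Each $\varphi(\cdot,\nu):\R^n\to\R^p$ is real analytic. Linear networks correspond to $\varphi=0$.

\begin{corollary}\label{cor:lin}
Suppose $(A,R)$ is controllable. For every compact $\mathcal X\subset\R^n$, $x^0\in\mathcal X$ and $\varepsilon>0$, there are a finite MDP and an interface for \eqref{eq:lin} with the following properties under every policy. Identity \eqref{eq:law} holds, and almost surely $\|x(k)-\hat x(k)\|\le\varepsilon$ at all times before $x$ first leaves $\mathcal X$.
\end{corollary}

Nothing is assumed about the pair $(A,B)$. We make no claim about the size or compositional structure of the MDPs in Theorem~\ref{thm:general} and Corollary~\ref{cor:lin}.

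\subsection{Smooth Systems}

\begin{theorem}\label{thm:smooth}
For every $\sigma>0$ there are a nonconstant $C^\infty$ function $f:[-1,1]\to\R$ and a countable set $\mathcal E\subset\R$ with the following property. If $f(x^0)\notin\mathcal E$, then the system
\[
x(k+1)=\sat\big(f(x(k))+\sigma\varsigma(k)\big)
\]
on $[-1,1]$ has no almost-sure $\frac14$-abstraction from $x^0$.
\end{theorem}

The drift is a V-shaped map with a flat bottom. The flat piece blocks the analytic continuation behind Lemma~\ref{lem:split}.

\section{Case Study}
We check the hypotheses for two networks. These are analytical illustrations, and we report no numerical implementation.

\subsection{Fully Interconnected Network without Actuators}
Take the nonlinear network on the complete graph from \cite{LSZ20}, remove its external inputs, and saturate it to $[-10,10]^n$. Its drift is
\[
F_i(x)=0.6\,x_i+\frac{0.4}{n-1}\sum_{j\ne i}x_j+0.1\sin(0.1\,x_i).
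\]
On the box, the Jacobian is nonnegative with row sums at least $1.005$. Under common noise, a uniform initial offset therefore grows at least like $1.005^k$ until saturation occurs, and no input is available to counteract it. After rescaling, Assumption~\ref{as:an} holds with constants independent of $n$. Theorem~\ref{thm:main} gives almost-sure tracking for all time with $O(n\varepsilon^{-1}\log^2(1/\varepsilon))$ states per subsystem.

\subsection{Ring with a Single Noise Source}
For $N\ge2$, consider
\begin{align*}
x_1(k+1)&=1.02\,x_1(k)+0.05\,x_N(k)+\nu(k)+\varsigma(k),\\
x_i(k+1)&=1.02\,x_i(k)+0.05\,x_{i-1}(k),\qquad 2\le i\le N.
\end{align*}
The matrix $A$ is nonnegative, so $(A^M)_{ii}\ge1.02^M$. Subsystems $2,\dots,N$ have no input, and their $M$-sampled versions are thus unstabilizable for every $M$. However, $[R,AR,\dots,A^{N-1}R]$ is triangular with nonzero diagonal. Corollary~\ref{cor:lin} applies to every finite input set, including $U=\{0\}$.

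\section{Discussion}
We showed that saturated analytic Gaussian networks, with finite input sets and a known initial state, have compositional finite MDPs that track them forever with probability one. The contraction usually required of trajectories is supplied by the noise at the level of beliefs. Analytic continuation lets the interface localize the state without destroying that contraction, and the smooth counterexample shows that some such hypothesis is necessary.

Our constants are not optimized and are very large for weak noise. We do not know whether an infinite-horizon interface can be decentralized, or whether the factor $n$ in Theorem~\ref{thm:main}(a) can be removed while retaining the local structure.

\section{Appendix}

\subsection{Technical Discussions}
{\bf Extrapolation from One Cell.} The value of an analytic function at any point can be recovered approximately from its values on a single cell. Working along line segments keeps the exponent independent of the dimension.

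\begin{lemma}\label{lem:extra}
Let $Q$ be a cell of $Y$, let $\Leb\le b\lambda$, and let $0<\eta_1\le1/2$. There is a real function $E_Q(y,v)$ on $Y\times Y$, vanishing for $v\notin Q$, such that for all $y$
\begin{gather*}
\int E_Q(y,v)\,\lambda(dv)=1,\qquad \|E_Q(y,\cdot)\lambda-\delta_y\|_H\le\eta_1,\\
|E_Q|\le b\,(4q)^p\,q^{C_r\log(1/\eta_1)}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\varpi$ map $\Omega_r$ conformally onto the unit disc, with $\varpi(0)=0$ and $\varpi'(0)>0$. By symmetry, $\varpi$ is real with positive derivative on $[0,1]$. Hence $\vartheta:=\varpi(1)<1$, and $s_*:=\varpi(1/(8q))\ge c_r/q$ for some $c_r>0$.

For an integer $D\ge1$, take the nodes $s_i=is_*/D$, $0\le i\le D$. Let $\omega_i$ be the value at $\vartheta$ of the $i$-th Lagrange basis polynomial. Then
\[
\sum_i\omega_i=1,\qquad
\sum_i|\omega_i|\le\sum_i\frac{(D/s_*)^D}{i!\,(D-i)!}\le\Big(\frac{2\mathrm e}{s_*}\Big)^D .
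\]
Put $\zeta_i=\varpi^{-1}(s_i)\in[0,1/(8q)]$. Let $\phi$ be holomorphic on $\Omega_r$ with $|\phi|\le1$. Apply Hermite's remainder formula to $\phi\circ\varpi^{-1}$ on circles of radius tending to one. This gives
\begin{equation}\label{eq:herm}
\Big|\phi(1)-\sum_i\omega_i\phi(\zeta_i)\Big|\le\frac1{1-\vartheta}\prod_{i=0}^D\frac{\vartheta-s_i}{1-s_i}\le\frac{\vartheta^{D+1}}{1-\vartheta}.
\end{equation}
Choose the least $D\ge1$ for which the last bound is at most $\eta_1$. Since $q\ge2$, we then have $\sum_i|\omega_i|\le q^{C_r\log(1/\eta_1)}$.

Let $\xi$ be uniform on the cube concentric with $Q$ and of side $1/(2q)$. The point $\xi+\zeta_i(y-\xi)$ is uniform on a cube of side at least $1/(4q)$ inside $Q$. Its law therefore has a $\lambda$-density bounded by $b(4q)^p$, jointly measurable in $(y,v)$. Let $E_Q(y,\cdot)$ be the sum of these densities with weights $\omega_i$.

It remains to bound the $H$-norm. Since $\|y-\xi\|\le1$, the map $\zeta\mapsto\xi+\zeta(y-\xi)$ sends $\Omega_r$ into $\Omega_r^p$. For a test function $g$, apply \eqref{eq:herm} to $\phi(\zeta)=g(\xi+\zeta(y-\xi))$ and average over $\xi$.
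\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:rel}]
Suppose $\mathcal R$ exists. Let $\Delta\le2\varepsilon<2$ be the largest diameter of its sections $\{x:(x,z)\in\mathcal R\}$. A concrete transition is not finitely supported, so $\Delta>0$.

Take $x<\tilde x$ in the same section. Glue their two couplings along the abstract successor. The concrete successors then satisfy $|x'-\tilde x'|\le\Delta$ almost surely. Choose $u$ with $u,u+\Delta\in(-1,1)$. We obtain $\PP\{x'\le u\}\le\PP\{\tilde x'\le u+\Delta\}$, which means $u-2x\le u+\Delta-2\tilde x$. Taking the supremum over such pairs gives $2\Delta\le\Delta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
If $g$ is holomorphic with $|g|\le1$, the inner integral in \eqref{eq:T} is holomorphic in $x$ and bounded by $b$. Thus $\|T_\nu e\|_H\le b\|e\|_H$, which settles the case $i<M$.

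The $M$-fold transition from $x$ has a density with respect to $\lambda^{\otimes M}$ that is a product of $M$ values of $t$. This density is holomorphic in $x$ and bounded by $b^M$. After $M$ transitions, the total variation norm is therefore at most $b^M\|e\|_H$.

For real $x$, the same density is at least $b^{-M}$. Subtracting this common part shows that every further $M$ transitions multiply the total variation norm of a measure of mass zero by at most $1-b^{-M}$. A single transition does not increase that norm. This proves the first claim. Finally, $\sum_i\rho_i=Mb^M+Mb^{2M}\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
List the grid as $c_1,\dots,c_m$ along a snake path, so that consecutive points are adjacent. For $1\le i<m$, choose a cell $Q_i$ having both $c_i$ and $c_{i+1}$ as vertices. Let $E_i(y,dv):=E_{Q_i}(y,v)\lambda(dv)$ be given by Lemma~\ref{lem:extra} with $\eta_1=\eta\pi_*/2$.

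Let $A_i$ be the cell whose lowest vertex is $c_i$, or the empty set if there is none. These sets partition $Y$, and $A_i\subseteq S_{c_i}$. Put
\[
u_i(y):=\sum_{l\le i}\big(\mathbf 1_{A_l}(y)-\pi_{c_l}\big).
\]
Then $|u_i|\le1$ and $u_0=u_m=0$. Omitting the terms containing $u_0$ or $u_m$, define
\[
\pi_{c_i}K_{c_i}(y,\cdot):=\mathbf 1_{A_i}(y)\,\delta_y-u_i(y)E_i(y,\cdot)+u_{i-1}(y)E_{i-1}(y,\cdot).
\]
Each term is concentrated on $S_{c_i}$. The sum over $i$ telescopes, giving (b). The bound on $E_Q$ gives (d). Since $u_i-u_{i-1}=\mathbf 1_{A_i}-\pi_{c_i}$, we also have
\[
\pi_{c_i}(K_{c_i}-\delta_y)=-u_i(E_i-\delta_y)+u_{i-1}(E_{i-1}-\delta_y).
\]
The right-hand side has mass zero and $H$-norm at most $2\eta_1=\eta\pi_*$. This gives (a) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Set
\begin{gather*}
\ell:=b^{-1}(2q)^{-p},\qquad \pi_*:=\frac{\ell}{2b},\qquad \eta:=\frac1{2b\Gamma},\\
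m_*:=(2^pb^{2M})^{-M},\qquad m^*:=(b^{2M}/\ell)^M,
\end{gather*}
and let $\Lambda$ be as in Lemma~\ref{lem:split}. The logarithms of $\Gamma$, $1/\pi_*$, $1/\eta$, $1/m_*$ and $m^*$ are $O(\log b+p\log q)$. The logarithm of $\Lambda$ is $O((\log b+p\log q)\log q)$. The implied constants depend only on $M$ and $r$. For a suitable $C_0$, condition \eqref{eq:gamma} therefore implies
\begin{equation}\label{eq:small}
\gamma\le\frac1{2b},\qquad (\Lambda b)^M(4\Gamma+Mm^*)\,\gamma\le m_* .
\end{equation}

\emph{Step 1: candidate beliefs.} Let $\pi_c(z,\nu)$ be the probability under $\hat T(\cdot|z,\nu)$ that the new letter has grid point $c$. Since $\int\chi_c\,d\lambda\ge\ell$ and $\tilde t\ge1/(2b)$, we have $\pi_c(z,\nu)\ge\pi_*$. Apply Lemma~\ref{lem:split} to this vector, separately for each $(z,\nu)$. Let $\mathsf K_c$ act on signed measures on $X$ by applying $K_c$ to the first block. It preserves total mass, and
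\begin{equation}\label{eq:id}
\sum_c\pi_c\mathsf K_c=\mathrm{Id}.
\end{equation}

Fix a path of the MDP together with its inputs, and let $c(k)$ be the grid point added at time $k$. Abbreviate $T_k=T_{\nu(k)}$, $\tilde T_k=\tilde T_{\nu(k)}$ and $\mu_k=\mu_{z(k)}$. Let $\mathsf K^{k}$ be the operator $\mathsf K_{c(k+1)}$ belonging to $(z(k),\nu(k))$. Define signed measures by
\begin{equation}\label{eq:rec}
e_0:=0,\qquad \beta_k:=\mu_k+e_k,\qquad e_{k+1}:=\mathsf K^k\big(T_k\beta_k-\tilde T_k\mu_k\big).
\end{equation}
Each $e_k$ has mass zero and depends only on the history up to $z(k)$. The recursion can be written as
\begin{equation}\label{eq:rec2}
e_{k+1}=\mathsf A_ke_k+\omega_k,\qquad \mathsf A_k:=\mathsf K^kT_k,\qquad \omega_k:=\mathsf K^k(T_k-\tilde T_k)\mu_k .
\end{equation}

\emph{Step 2: the storage function stays small.} We claim that
\begin{equation}\label{eq:V}
V(\beta_k,z(k))=\|e_k\|_H\le4\Gamma\gamma\qquad\text{for all }k.
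\end{equation}
Let $g$ be holomorphic on $\Omega_r^{pM}$ with $|g|\le1$. For $y\in Y$ and $v'\in\Omega_r^{p(M-1)}$, put
\[
\bar g(y,v'):=\int g(v,v')\,K_{c(k+1)}(y,dv)-g(y,v').
\]
This function is holomorphic in $v'$, and $|\bar g|\le\eta$ by Lemma~\ref{lem:split}(c). Consequently
\[
x\mapsto\int\bar g(y,v_1,\dots,v_{M-1})\,t(y|x,\nu(k))\,\lambda(dy)
\]
is holomorphic and bounded by $b\eta$. No regularity of $\bar g$ in $y$ is needed here. It follows that $\|(\mathsf A_k-T_k)e_k\|_H\le b\eta\|e_k\|_H$. Also,
\[
|\langle\omega_k,g\rangle|=|\langle(T_k-\tilde T_k)\mu_k,\,g+\bar g\rangle|\le2\gamma .
\]
Thus $e_{k+1}=T_ke_k+d_k$, where $d_k$ has mass zero and $\|d_k\|_H\le b\eta\|e_k\|_H+2\gamma$.

If \eqref{eq:V} holds up to time $k$, then $\|d_i\|_H\le4\gamma$ for $i\le k$. Applying Lemma~\ref{lem:decay} to $e_{k+1}=\sum_{i\le k}T_k\cdots T_{i+1}d_i$ gives \eqref{eq:V} at time $k+1$.

\emph{Step 3: the beliefs are nonnegative.} Let $\lambda^{(k)}$ be the product measure on $X$ whose $i$-th factor is $\lambda$ for $i\le k$ and $\delta_{x^0_{i-k}}$ for $i>k$. Let
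\[
\mathsf S_k:=\{x\in X: v_i\in S_{c(k+1-i)}\text{ for }1\le i\le\min(k,M)\}.
\]
Each product of functions $g_{j,s}$ in \eqref{eq:mu} lies in $[b^{-M},b^M]$. Hence the $\lambda^{(k)}$-density of $\mu_k$ lies in $[m_*,m^*]$ on $\mathsf S_k$ and vanishes elsewhere.

The operator $\mathsf K_c$ transforms a density $\phi$, taken with respect to $\lambda$ in the first block, into
\begin{equation}\label{eq:dens}
\kappa_c^0(v)\,\phi(v,v')+\int\kappa_c^1(y,v)\,\phi(y,v')\,\lambda(dy).
\end{equation}
This vanishes for $v\notin S_c$ and is bounded by $\Lambda\sup|\phi|$. By induction, $e_k$ has a $\lambda^{(k)}$-density vanishing outside $\mathsf S_k$. Moreover, $\mathsf A_k$ multiplies the supremum norm of a density by at most $\Lambda b$, and the density of $\omega_k$ is bounded by $\Lambda\gamma m^*$.

We need one further estimate. For $k\ge M$, the measure $\mathsf A_{k-1}\cdots\mathsf A_{k-M}\delta_x$ has a $\lambda^{\otimes M}$-density whose value at each point is holomorphic in $x\in\Omega_r^{pM}$ and bounded by $(\Lambda b)^M$. To see this, follow the $M$ factors in order. After $i$ of them, the measure has a density in its first $i$ blocks, and its other blocks equal $v_1,\dots,v_{M-i}$. The next factor multiplies this density by a value of $t$ and then applies \eqref{eq:dens}. Both operations preserve holomorphic dependence on $x$, and together they multiply the bound by at most $\Lambda b$.

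Integrating against $e_{k-M}(dx)$ shows that $\mathsf A_{k-1}\cdots\mathsf A_{k-M}e_{k-M}$ has density at most $(\Lambda b)^M\|e_{k-M}\|_H$ in absolute value. Now iterate \eqref{eq:rec2} over the last $\min(k,M)$ steps, using $e_0=0$ when $k<M$. With \eqref{eq:V} and \eqref{eq:small}, this gives
\[
\Big|\frac{de_k}{d\lambda^{(k)}}\Big|\le(\Lambda b)^M(4\Gamma+Mm^*)\,\gamma\le m_* .
\]
Therefore $\beta_k$ is a probability measure. It is concentrated on $\mathsf S_k$, and its blocks of index $i>k$ equal their known initial values. Hence
\begin{equation}\label{eq:supp}
\|x-h(z(k))\|\le1/q\qquad\text{for $\beta_k$-almost every }x.
\end{equation}

\emph{Step 4: the interface.} Fix $\mathcal H_k$, and write $z=z(k)$ and $\nu=\nu(k)$. For each successor $z'$, let $\beta^{z'}$ be the measure $\beta_{k+1}$ given by \eqref{eq:rec} when $z(k+1)=z'$. By \eqref{eq:inter} and \eqref{eq:id},
\[
\sum_{z'}\hat T(z'|z,\nu)\,\beta^{z'}
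=\tilde T_k\mu_k+\sum_c\pi_c\mathsf K_c\big(T_k\beta_k-\tilde T_k\mu_k\big)=T_k\beta_k .
\]
The terms on the left are nonnegative measures by Step 3. Their Radon--Nikodym derivatives $W_{z'}$ with respect to $T_k\beta_k$ can thus be chosen nonnegative with sum one everywhere. The interface sets $z(k+1)=z'$ with probability $W_{z'}(x(k+1))$. There are countably many abstract histories, so this rule is measurable. It does not depend on the policy.

We show by induction that $\beta_k$ is the conditional law of $x(k)$ given $\mathcal H_k$. This holds for $k=0$. If it holds at time $k$, then
\[
\PP\{z(k+1)=z',\ x(k+1)\in dx\,|\,\mathcal H_k\}=W_{z'}(x)\,(T_k\beta_k)(dx)=\hat T(z'|z,\nu)\,\beta^{z'}(dx).
\]
This proves \eqref{eq:law} and identifies the law of $x(k+1)$ given $(\mathcal H_k,z(k+1))$. Given these variables, $\nu(k+1)$ is independent of $x(k+1)$, which completes the induction. Finally, \eqref{eq:supp} and a countable union over $k$ give \eqref{eq:close}.
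\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Partition $[-L,L]$ into $I$ intervals of length at most $1/(4b_0^2)$, with left endpoints $m_\iota$. On interval $\iota$, expand
\[
\tau(y|m)=\sum_{s\ge0}a_s(y)(m-m_\iota)^s .
\]
Cauchy's estimate and \eqref{eq:b0} give $|a_s|\le b_0$. Since $\tau(\cdot|m)$ integrates to one, $\int a_s\,d\lambda_1=0$ for $s\ge1$. Put $g_{(\iota,0)}=a_0$ and, for $s\ge1$,
\[
g_{(\iota,s)}=a_0+\frac{a_s}{2b_0^2},\qquad
\theta_{(\iota,s)}(m)=2b_0^2(m-m_\iota)^s\in[0,\,2\cdot4^{-s}].
\]
These weights sum to at most $2/3$. Assign the remaining weight to $(\iota,0)$, and give weight zero to the labels of the other intervals. The mixture identity follows by substitution. The bounds on $g_j$ follow from $1/b_0\le a_0\le b_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The network is a $1$-step system with
\[
p=n,\qquad \lambda=\lambda_1^{\otimes n},\qquad t(y|x,\nu)=\prod_{l=1}^n\tau(y_l|F_l(x,\nu)).
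\]
By Assumption~\ref{as:an} and \eqref{eq:b0}, it is $(r,b)$-analytic with $b=(2b_0)^n$. Lemma~\ref{lem:mix} writes $t$ as a mixture of the densities $\prod_lg_{j_l}(y_l)$, which take values in $[1/b,b]$. The labels $j_l=(\iota_l,s_l)$ are independent given $(x,\nu)$. The right-hand side of \eqref{eq:gamma} is $O(n\log^2q)$, with a constant depending only on $\sigma,r,L$.

(a) Truncating every label moves a total weight of at most $n4^{-J}$. It thus gives a separable approximation with constant $b$ and accuracy $bn4^{-J}$. For large enough $C_1$, condition \eqref{eq:gamma} holds. The associated MDP has transition probabilities
\[
\hat T\big((j_l,c_l)_l\,\big|\,z,\nu\big)=\int\prod_{l=1}^n\Big(\theta^J_{j_l}(F_l(\xi,\nu))\int\chi_{c_l}g_{j_l}\,d\lambda_1\Big)\,\mu_z(d\xi),
\]
and $\mu_z$ is the product of the coordinate beliefs. This is the network $\widehat\Sigma_{q,J}$, so Theorem~\ref{thm:repair} applies to it. Each coordinate has $1+I(J+1)(q+1)$ states.

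(b) Instead of truncating labels separately, reset all $s_l$ to zero whenever $\sum_ls_l>J$. Since $\E\,2^{s_l}\le3$, Markov's inequality bounds the weight moved by $3^n2^{-J}$. The accuracy is now $b\,3^n2^{-J}$, and \eqref{eq:gamma} again holds for large enough $C_1$. The number of states is at most
\[
1+\big(I(q+1)\big)^n\binom{J+n}{n}\le1+\big(\mathrm e\,I(q+1)(1+J/n)\big)^n,
\]
which has the asserted form.

(c) The state $x(1)$ has a positive Lebesgue density on $(0,1)^n$. The balls of radius $\varepsilon$ around the outputs must therefore cover almost all of the cube. Each ball has volume $(2\varepsilon)^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The distance bound holds because $\chi_c(y)>0$ implies $|y-c|\le1/q$. By Bayes' rule, the closed loop can be generated in another order. For each coordinate, first draw $j$ from $\theta(m_l)$, then $y$ from $g_j\lambda_1$, and then $c$.

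Consider a second loop in which $j$ is truncated before $y$ is drawn. The two loops can be coupled to agree until some label has $s>J$. This occurs within $T_d$ steps with probability at most $nT_d4^{-J}$. In the second loop, the product identity stated after \eqref{eq:joint} shows inductively that $x(k)$ has conditional law $\mu_{z(k)}$ given $\mathcal H_k$. Its abstract state therefore has exactly the transitions of $\widehat\Sigma_{q,J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We construct separable approximations of arbitrary accuracy with one constant $b'\ge b$. Theorem~\ref{thm:repair}, applied with $b'$ and $q\ge\max\{2,1/\varepsilon\}$, then gives the result.

Write the $pM$ coordinates of $x$ as $(1+\cos\phi_l)/2$. For some $r'>0$, this substitution maps the strip $|\operatorname{Im}\phi_l|\le r'$ into $\Omega_r$. Hence
\[
t(y|x,\nu)=\sum_{\alpha\in\mathbb Z^{pM}}a_\alpha(y,\nu)\,\mathrm e^{\mathrm i\alpha\cdot\phi},
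\qquad |a_\alpha|\le b\,\mathrm e^{-r'|\alpha|_1}.
\]
For $\mathrm e^{-r'}<\varrho<1$, define
\[
t^\flat(y|\psi,\nu):=\sum_\alpha a_\alpha(y,\nu)\,\varrho^{-|\alpha|_1}\,\mathrm e^{\mathrm i\alpha\cdot\psi}.
\]
This function is real, integrates to one in $y$, and is Lipschitz in $\psi$ uniformly in $(y,\nu)$. As $\varrho\to1$, it converges uniformly to the series for $t$. Fix $\varrho$ so that $1/(2b)\le t^\flat\le2b$.

The Poisson kernel $P_\varrho(\phi)=\sum_{k\in\mathbb Z}\varrho^{|k|}\mathrm e^{\mathrm ik\phi}$ takes values in $[1/b_1,b_1]$, where $b_1=(1+\varrho)/(1-\varrho)$. With $\phi_l\in[0,\pi]$ and normalized measure on the torus,
\[
t(y|x,\nu)=\int t^\flat(y|\psi,\nu)\prod_lP_\varrho(\phi_l-\psi_l)\,d\psi .
\]
Partition the torus into small boxes $\mathcal B$. On each box, replace $t^\flat$ by its value at the center $\psi_{\mathcal B}$. The result is a transition density, and it converges uniformly to $t$ as the boxes shrink.

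The term for $\mathcal B$ is $|\mathcal B|\,t^\flat(y|\psi_{\mathcal B},\nu)$ times a product of averages of $P_\varrho$. Each average depends on one coordinate of $x$ and lies in $[1/b_1,b_1]$. Take labels $j=(\mathcal B,\nu')$ and put $g_{j,0}=t^\flat(\cdot|\psi_{\mathcal B},\nu')$. Let $g_{j,s}$ collect the averages belonging to $v_s$. Let $\theta_j$ be $|\mathcal B|\,\mathbf 1_{\{\nu=\nu'\}}$ times those belonging to $v_M$. Definition~\ref{def:sep} then holds with $b'=\max\{2b,b_1^p\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
By pole placement, there is $K_0$ such that $A_0:=A+RK_0$ satisfies $A_0^n=0$. This is only a change of description, and no feedback is applied. Put
\[
v(k+1):=\varphi(x(k),\nu(k))-K_0x(k)+\varsigma(k).
\]
Then $x(k+1)=A_0x(k)+B\nu(k)+Rv(k+1)$. Since $(A_0,R)$ is controllable, we can choose $v(0),\dots,v(1-n)$ with $x^0=\sum_{s=0}^{n-1}A_0^sRv(-s)$. Setting $\nu(k)=0$ for $k<0$, induction gives
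\begin{equation}\label{eq:recon}
x(k)=\sum_{s=0}^{n-1}A_0^s\big(Rv(k-s)+B\nu(k-1-s)\big).
\end{equation}

Because $R$ is injective, there is a cube $Y$ containing the initial values of $v$ and every value $v(k+1)$ compatible with $x(k),x(k+1)\in\mathcal X$. Define a copy $\bar v$, with the same initial values, by
\[
\bar v(k+1)=\sat\big(\varphi(\bar x(k),\nu(k))-K_0\bar x(k)+\varsigma(k)\big),
\]
where $\sat$ projects onto $Y$ and $\bar x(k)$ is \eqref{eq:recon} evaluated on $\bar v$. This is an $n$-step system whose input $(\nu(k),\dots,\nu(k-n))$ ranges over a finite set. Its drift is real analytic, so it has a bounded holomorphic extension near $Y^n$. After rescaling, \eqref{eq:b0} shows that the system is $(r,b)$-analytic for some $r$ and $b$.

Take an almost-sure $\varepsilon'$-abstraction of the copy from Theorem~\ref{thm:general}. Append the last $n$ inputs to its state, and define a new output by inserting the abstract values of $\bar v$ into \eqref{eq:recon}. The interface can recover $\varsigma(k)$ from $x(k)$, $\nu(k)$ and $x(k+1)$. It can therefore run the copy and the interface of the copy, so \eqref{eq:law} holds. Before the first exit from $\mathcal X$, we have $\bar v=v$. By \eqref{eq:recon}, the output error is then at most a fixed multiple of $\varepsilon'$, and we choose $\varepsilon'$ accordingly.
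\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{Step 1: the system.} Let $\Psi:[-1,1]\to[-1,1]$ be smooth, odd and nondecreasing, with $\Psi(1)=1$ and $\Psi=0$ on $[-\frac14,\frac14]$. The function $g(m):=\E\,\Psi(\sat(m+\sigma\varsigma))$ is smooth, has positive derivative, and maps $\R$ onto $(-1,1)$. Define
\[
f:=g^{-1}\big(\tfrac32|\Psi|-\tfrac34\big).
\]
This function is even and nonconstant. It is $C^\infty$ because $\Psi$ vanishes near zero.

Let $P\phi(x):=\E\,\phi(\sat(f(x)+\sigma\varsigma))$, acting on continuous complex functions on $[-1,1]$. By construction,
\begin{equation}\label{eq:fold}
|\Psi|=\tfrac12+\tfrac23P\Psi .
\end{equation}
The operator $P$ is compact by the Arzel\`a--Ascoli theorem, and its range consists of even functions. We also use the following fact.
\begin{quote}
$(*)$ If $P\phi$ vanishes on a set whose image under $f$ is uncountable, then $\phi=0$.
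\end{quote}
Indeed, $m\mapsto\E\,\phi(\sat(m+\sigma\varsigma))$ is entire, so it then vanishes identically. Gaussian convolution is injective on bounded continuous functions, which proves $(*)$. In particular, $P$ is injective.

\emph{Step 2: an abstraction forces a linear recurrence.} Suppose there is an almost-sure $\frac14$-abstraction from $x^0$. Let $s_k\in\{-1,1\}$ be the sign of $\hat x(k)$, with $s_k=1$ if $\hat x(k)=0$. Almost surely, either $\Psi(x(k))=0$ or $x(k)$ has sign $s_k$. By \eqref{eq:fold},
\[
\Psi(x(k))=s_k\big(\tfrac12+\tfrac23P\Psi(x(k))\big).
\]
The noise $\varsigma(k)$ is independent of both histories up to time $k$. For every bounded function $W$ of $z(0),\dots,z(k)$, we thus have
\[
\E[W\Psi(x(k))]=\tfrac12\E[Ws_k]+\tfrac23\E[Ws_k\Psi(x(k+1))].
\]
Iterating this identity gives
\[
P^k\Psi(x^0)=\E\,\Psi(x(k))=\tfrac12\sum_{i\ge0}\big(\tfrac23\big)^i\,\E[s_k\cdots s_{k+i}].
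\]
By \eqref{eq:law}, the right-hand side equals $\E\,D(z(k))$ for a function $D:Z\to\R$ independent of $k$. Since $Z$ is finite, $\sum_k\zeta^kP^k\Psi(x^0)$ is a rational function of $\zeta$.

Near zero, this function agrees with $((\mathrm{Id}-\zeta P)^{-1}\Psi)(x^0)$. The latter is holomorphic outside the discrete set of reciprocals of nonzero eigenvalues of $P$. All poles of the rational function therefore lie in that set. Hence there is a monic polynomial $\mathsf p$, with roots in the countable set $\operatorname{spec}(P)\cup\{0\}$, such that
\[
(P^k\mathsf p(P)\Psi)(x^0)=0\qquad\text{for all }k\ge0.
\]

\emph{Step 3: contradiction.} Let $\mathcal E$ be the set of values $f(x^0)$ over all $x^0$ from which an abstraction exists. Suppose $\mathcal E$ is uncountable. There are only countably many possible polynomials $\mathsf p$, so one of them serves uncountably many values. By $(*)$, it satisfies $\mathsf p(P)\Psi=0$.

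Since $P$ is injective, we may cancel powers of $P$ and assume $\mathsf p(0)\ne0$. Then $\Psi$ lies in the range of $P$ and is even. But $\Psi$ is odd and nonzero. Hence $\mathcal E$ is countable.
\end{proof}

\end{document}
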